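# Level-Katyusha: Exploiting the Solution's Structure beyond the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rest-Katyusha solves regularized empirical risk minimization to statistical accuracy with about $n+\sqrt{n\kappa}$ component gradients, where $\kappa$ is a restricted condition number. We show that this rate is not optimal under the assumptions used to prove it. We construct a restarted method whose cost also reflects the Gaussian width of the regularizer's unit ball. For the $\ell_1$ penalty and model size $s$, it reaches statistical accuracy with $\tilde O(n+\min\{\sqrt{n\kappa},\,n^{2/3}(\kappa s)^{1/3}\})$ oracle calls. It needs no warm start, extends to arbitrary accuracy, and can be run without knowing the restricted strong convexity constants. A lower bound for all randomized algorithms shows that, for the $\ell_1$ penalty, the method is optimal up to logarithms at statistical accuracy and at every finer accuracy.

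## 1 Introduction

In sparse regression, low-rank recovery and related tasks, the minimizer $x^\dagger\in\mathbb R^d$ of a population risk is estimated from $n$ samples by

$$x^\star\in\arg\min_x\{F(x):=f(x)+\lambda g(x)\},\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

The losses $f_i$ are convex and $L$-smooth, $\lambda>0$, and the norm $g$ promotes a low-dimensional structure. We write $F^\star=F(x^\star)$ and call $x$ a $\delta$-solution if $F(x)-F^\star\le\delta$. Cost is measured in *oracle calls*, each of which returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$.

### 1.1 Accelerated variance reduction

For $\mu$-strongly convex problems, proximal SVRG [2] needs $O((n+L/\mu)\log\frac1\delta)$ calls. Accelerated proximal point schemes [4, 5] and Katyusha [3] reduce this to $\tilde O(n+\sqrt{nL/\mu})$, and Varag [6] attains the same rate under an error bound condition. The square root is unavoidable in general, even for randomized algorithms [7]. However, the hard instances of [7] place no structural restriction on the minimizer.

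### 1.2 Solution structure, restricted strong convexity, and faster rates

Agarwal et al. [8] proved that proximal gradient descent converges linearly to statistical accuracy under restricted strong convexity (RSC). Qu et al. [10] obtained a counterpart for SVRG. Tang, Golbabaee, Bach and Davies [1] accelerated this result by restarting Katyusha. Their Theorem 3.4 and Corollary 3.5 give the complexity

$$O\Big(n+\sqrt{nL/\mu_c}\Big)\log\frac1\delta+O(n)S_0\qquad\text{for }\delta>\varepsilon.\tag{2}$$

Here $\mu_c$ is an effective RSC constant and $\varepsilon$ is a statistical threshold. The warm-start length $S_0$ grows like $1/(\rho\lambda)$, where $\rho$ is the failure probability. They leave arbitrary accuracy and provable adaptive restarts to future work. Non-Euclidean methods [3, 12] benefit from a smaller smoothness constant when one is available, which is an additional assumption.

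For a single function, a different use of geometry was found recently. Loginov et al. [13] and Martínez-Rubio et al. [14] minimize a Euclidean-smooth convex function over an $\ell_1$ ball with error $\tilde O(N^{-3})$ after $N$ full gradients, matching the lower bound of [17]. These results and their nonsmooth counterpart [15] rest on the slow movement of suitable centers of nested convex sets [16]. The paper [13] also gives a cube-root linear rate under strong convexity in the $\ell_1$ norm, where the condition number is at least $d$.

### 1.3 This work

We bring this geometry to finite sums under RSC. Let $g=\|\cdot\|_1$, let $(\gamma,\tau)$ be the RSC constants, and let $x^\star$ lie within $\ell_1$ distance $\sigma$ of an $s$-sparse vector. For every $\delta$ at or below the statistical level $\gamma\sigma^2/s$, we prove that the randomized oracle complexity of (1) in high dimension is

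$$\tilde\Theta\left(n+\min\left\{\sqrt{\frac{nL}{\gamma}\Big(1+\frac{\tau\sigma^2}{\delta}\Big)},\ \ n^{2/3}\Big(\frac{L\sigma^2}{\delta}\Big)^{1/3}\right\}\right).\tag{3}$$

At the statistical level, the last term is $n^{2/3}(Ls/\gamma)^{1/3}$. This is polynomially smaller than (2) when $L/\gamma\gg ns^2$.

The upper bound (Section 3) holds for every decomposable norm and every accuracy. It has no warm-start term and depends logarithmically on $1/\rho$. Section 4 removes the need to know the structural constants. The lower bound (Section 5) allows arbitrary queries and arbitrary randomization.

Our results concern oracle calls. Between calls, the method solves auxiliary convex problems that do not involve $f$, and we make no claim about practical running time.

## 2 Restarted Level-Katyusha Algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm, $g^*$ is the dual norm of $g$, $\xi\sim\mathcal N(0,I_d)$, and

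$$H:=L/n,\qquad\omega^2:=\mathbb E\,g^*(\xi)^2,\qquad F_\nu:=F+\nu g.$$

Since $\|x\|^2=\mathbb E\langle\xi,x\rangle^2$, we have $\|x\|\le\omega g(x)$.

**Katyusha as a proximal oracle.** For $G=F_\nu$, define

$$G_y(p):=G(p)+\tfrac H2\|p-y\|^2,\qquad\hat G(y):=\min_pG_y(p).$$

The Moreau envelope $\hat G\le G$ is convex and $H$-smooth. Its gradient is $H(y-p_y)$, where $p_y$ minimizes $G_y$. As in [4, 5], variance reduction approximates $p_y$ in a logarithmic number of passes.

Given a starting point $x^0$, a period $S$ and a confidence parameter $\eta$, the routine $\mathcal A(y)$ runs strongly convex Katyusha on $G_y$ from $x^0$ for $\lceil\log_{1.5}(C_KS^8/\eta)\rceil$ epochs. It returns the output $p$ and the value $v=G_y(p)$. The absolute constant $C_K$ is that of Lemma A.1.

**Two rules for the center.** The outer loop is an accelerated level method [18] for $\hat G$, modeled on that of [13]. It maintains nested convex sets $K_k$ and centers $z_k\in K_k$. For a target error $\Delta$, put

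$$\alpha:=400/S,\qquad\theta:=\sqrt{\Delta/(2\alpha H)}.$$

- *Projection rule.* Take $K_0=\{u:\|u-x^0\|\le\theta\sqrt{S/2}\}$. The center $z_k$ is the projection of $z_{k-1}$ onto $K_k$.
- *Steiner rule.* Take $K_0=\{u:g(u-x^0)\le S\theta/(16\omega\sqrt{\log(2S)})\}$. The center $z_k$ is the average of $\arg\max_{u\in K_k}\langle\xi,u\rangle$ over $\lceil S^2\log(1/\eta)\rceil$ fresh draws of $\xi$. For the $\ell_1$ norm these are linear programs.

> **Algorithm 1** Level-Katyusha $(G,x^0,\Delta,S,\eta,\text{rule})$
>
> **Initialize:** $z_0=\bar y=\bar p=x^0$, $\bar v=G(x^0)$, and $K_0$ as in the rule.
>
> **For** $k=1,\dots,S$:
>
> 1. Set $y=(1-\alpha)\bar y+\alpha z_{k-1}$ and $(p,v)=\mathcal A(y)$.
> 2. Set $K_k=\{u\in K_{k-1}:v+H\langle y-p,u-y\rangle\le\bar v-\frac34\Delta\}$. Leave the loop if $K_k=\emptyset$.
> 3. Compute $z_k$ by the rule.
> 4. Set $y'=(1-\alpha)\bar y+\alpha z_k$ and $(p',v')=\mathcal A(y')$.
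> 5. If $v'<\bar v$, replace $(\bar y,\bar p,\bar v)$ by $(y',p',v')$.
>
> **Output:** $\bar p$.

**Restart with a vanishing penalty.** Each restart must begin close to $x^\star$ in the norm $g$. We ensure this with an extra penalty $\nu g$ that is halved at each restart. Decreasing penalties are familiar from homotopy and multistage methods [11, 12].

> **Algorithm 2** Restarted Level-Katyusha $(\Delta_0,q,S,T,\rho)$
>
> **Initialize:** $x^0=0$ and $\eta=\rho/(3ST)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $\Delta_t=4^{-t}\Delta_0$ and $\nu_t=\sqrt{\Delta_t/q}$.
> 2. Run Level-Katyusha $(F_{\nu_t},x^{t-1},\Delta_t,S,\eta,\cdot)$ once with each rule.
> 3. Let $x^t$ be the output with the smaller value of $F_{\nu_t}$.
>
> **Output:** the point $\hat x\in\{x^0,\dots,x^T\}$ with the smallest value of $F$.

## 3 Convergence analysis of Restarted Level-Katyusha

### 3.1 Generic assumptions

**A.1** (Decomposability [9]). *There are subspaces $\mathcal M\subseteq\bar{\mathcal M}$ such that $g(a+b)=g(a)+g(b)$ for all $a\in\mathcal M$ and $b\in\bar{\mathcal M}^\perp$.*

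In [1] the two subspaces coincide. Letting them differ accommodates the nuclear norm.

**Definition 3.1.** *The subspace compatibility and the tail of the solution are*

$$\Phi:=\max\{g(v):v\in\bar{\mathcal M},\ \|v\|\le1\},\qquad\sigma:=\min_{a\in\mathcal M}g(x^\star-a).$$

For the $\ell_1$ norm and a support of size $s$, we have $\Phi^2=s$ and $\omega^2\le4\log(2d)$. Our upper bounds remain valid if $\sigma$ is replaced by a larger number.

**A.2** (Restricted strong convexity). *There are $\gamma>0$ and $\tau\ge0$ with $64\tau\Phi^2\le\gamma$ such that, for all $x$,*

$$f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle\ge\tfrac\gamma2\|x-x^\star\|^2-\tau g^2(x-x^\star).$$

**A.3** (Smoothness). *Every $f_i$ is convex, and $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm.*

The analysis in [1] uses a fourth assumption, which we need only for comparison.

**A.4.** *For some $c\ge1$, $\lambda\ge(1+1/c)\,g^*(\nabla f(x^\dagger))$.*

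With subscripts denoting orthogonal projections, the quantities in (2) are

$$\mu_c=\tfrac\gamma2-8\tau(1+c)^2\Phi^2,\qquad\varepsilon=2\Phi\|x^\star-x^\dagger\|+4g(x^\dagger_{\mathcal M^\perp}).$$

The bound (2) requires $\mu_c>0$, which already implies $64\tau\Phi^2\le\gamma$. The usual cone argument [9] relates $\sigma$ to $\varepsilon$.

**Proposition 3.2.** *Under A.1 and A.4, $\sigma\le(1+c)\varepsilon$.*

### 3.2 Main results

The next lemma takes the place of the effective RSC inequality of [1, 8]. It locates near-minimizers of $F_\nu$ in both norms.

**Lemma 3.3** (Effective RSC along the penalty path). *Assume A.1 and A.2. Let $q,\Delta>0$ satisfy $q\ge\Phi^2/\gamma$ and $q\Delta\ge\sigma^2$, and put $\nu=\sqrt{\Delta/q}$. If $F_\nu(x)\le F_\nu(x^\star)+\Delta$, then*

$$F(x)-F^\star\le16\Delta,\qquad g(x-x^\star)\le16\sqrt{q\Delta},\qquad\|x-x^\star\|^2\le\frac{32(1+16\tau q)\Delta}{\gamma}.$$

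Let $S(q)$ be the least integer $S\ge400$ satisfying **at least one** of

$$S^2\ge2^{22}H(1+\tau q)/\gamma,\qquad S^3\ge2^{28}H\omega^2q\log(2S).\tag{4}$$

Each condition persists when $S$ increases. We have not optimized the constants.

**Theorem 3.4.** *Assume A.1–A.3. Let $\Delta_0,q>0$ satisfy $\Delta_0\ge F(0)-F^\star$ and $q\ge\Phi^2/\gamma$. Let $S\ge S(q)$, $T\ge1$ and $\rho\in(0,1)$. Then Algorithm 2 makes $O(nST\log(ST/\rho))$ oracle calls, and with probability at least $1-\rho$,*

$$F(\hat x)-F^\star\le\max\left\{\frac{64\sigma^2}{q},\ \frac{16\Delta_0}{4^T}\right\}.\tag{5}$$

**Corollary 3.5.** *For any $0<\delta\le\Delta_0$, take $q=\Phi^2/\gamma+64\sigma^2/\delta$, $S=S(q)$ and $T=\lceil\log_4(16\Delta_0/\delta)\rceil$. With probability at least $1-\rho$, Algorithm 2 finds a $\delta$-solution in*

$$\tilde O\left(n+\min\left\{\sqrt{\frac{nL}{\gamma}\Big(1+\frac{\tau\sigma^2}{\delta}\Big)},\ \ n^{2/3}\Big[L\omega^2\Big(\frac{\Phi^2}{\gamma}+\frac{\sigma^2}{\delta}\Big)\Big]^{1/3}\right\}\right)\tag{6}$$

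*calls. The hidden factor is $O(T\log(ST/\rho)\log^{1/3}S)$.*

We exclude the trivial case $q=0$, in which $x^\star=0$.

**Proof technique.** Lemma 3.3 places $x^\star$ in the initial set of at least one rule. Each iteration of that run either lowers $\bar v$ by a fixed amount or moves the center far, and the total movement is bounded. The proofs are in Appendix A.

**Comparison with Rest-Katyusha.** Theorem 3.4 of [1] bounds the error by the larger of $\varepsilon$ and a geometrically decreasing multiple of a warm-start bound $\epsilon_1$. Its choice of $S_0$ gives

$$\tau(1+c)^2\epsilon_1\le\frac12+\frac{4n\mu_c}{3L}.$$

The restarts contribute to that guarantee only if $\varepsilon<\epsilon_1$. In that case, for $\delta>\varepsilon$, Proposition 3.2 gives $\tau\sigma^2/\delta\le\frac12+\frac{4n\mu_c}{3L}$. Since $\gamma\ge2\mu_c$, the first entry of the minimum in (6) is then at most $n+\sqrt{nL/\mu_c}$. Thus (6) recovers (2) up to logarithms, without the term $nS_0$.

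**Beyond the square root.** We call $\delta_{\rm stat}:=\gamma\sigma^2/\Phi^2$ the statistical level. Under A.4 with $x^\dagger\in\mathcal M$, it is at most $4(1+c)^2\gamma\|x^\star-x^\dagger\|^2$. For $\delta\ge\delta_{\rm stat}$ and $\kappa=L/\gamma$, the bound (6) becomes

$$\tilde O\big(n+\min\{\sqrt{n\kappa},\ n^{2/3}(\kappa\,\omega^2\Phi^2)^{1/3}\}\big).$$

For the $\ell_1$ norm and $\kappa>ns^2$, the gain over (2) is $(\kappa/(ns^2))^{1/6}$ up to logarithms. For example, with constant $s$ and $\kappa=n^4$, the cost falls from $n^{5/2}$ to $n^2$.

**Arbitrary accuracy.** If $x^\star\in\mathcal M$, then $\sigma=0$ and (5) gives linear convergence with no threshold. Otherwise, increasing $q$ lowers the threshold as far as desired, at a cost that grows like $\delta^{-1/3}$.

**Without curvature.** Take $\mathcal M=\bar{\mathcal M}=\{0\}$ and $\tau=\gamma\omega^2/2$. Then A.1 and A.2 hold for every norm and every convex $f$. Hence A.3 alone yields $\tilde O(n+n^{2/3}(L\omega^2g^2(x^\star)/\delta)^{1/3})$ calls. For the $\ell_1$ norm, the second term is $n^{1/3}$ times smaller than the bound obtained by using the rate of [13, 14] with full gradients.

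## 4 Adaptive Restarted Level-Katyusha

Algorithm 2 depends on $\gamma,\tau,\Phi,\sigma$ only through $q$ and $S$. We search over these two numbers, in the spirit of the logarithmic grids of [19].

> **Algorithm 3** Adaptive Restarted Level-Katyusha $(\Delta_0,\delta,\rho)$
>
> **Initialize:** $T=\lceil\log_4(16\Delta_0/\delta)\rceil$ and $q_j=2^j/(H\omega^2)$ for $j\ge1$.
>
> **For** $b=1,2,\dots$: for every $j$ with $\lfloor2^b/j^2\rfloor\ge400$, run Algorithm 2 with parameters $(\Delta_0,q_j,\lfloor2^b/j^2\rfloor,T,\rho)$. Retain the output with the smallest value of $F$ so far.

**Theorem 4.1.** *In the setting of Corollary 3.5, let $\bar S=S(q)\log^2(3+H\omega^2q)$. With probability at least $1-\rho$, the point retained by Algorithm 3 is a $\delta$-solution after $O(n\bar ST\log(\bar ST/\rho))$ calls and at all later times.*

Thus (6) holds, with additional logarithmic factors, without knowledge of $\gamma$, $\tau$, $\Phi$ or $\sigma$. The algorithm does not certify when the target has been reached. The proof is in Appendix B.

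## 5 Lower complexity bound

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Fix integers $n\ge2$ and $s\ge1$, and reals $\lambda,\delta,\gamma>0$ and $\sigma,\tau\ge0$, with $L\ge242\gamma$ and $64\tau s\le\gamma$. There is a finite family of problems (1) with $g=\|\cdot\|_1$, in a common dimension $d$, such that:*

1. *Each problem satisfies A.1–A.3, with $\mathcal M=\bar{\mathcal M}$ a coordinate subspace of dimension $s$ and with tail at most $\sigma$.*
2. *Both $d$ and $(F(0)-F^\star)/\delta$ are bounded by a fixed polynomial in $n+s+L\sigma^2/\delta$.*
3. *Any randomized algorithm that finds a $\delta$-solution of each problem with probability at least $2/3$ makes, in the worst case, at least the following number of calls:*

$$c_0\left(n+\min\left\{\sqrt{\frac{nL}{\gamma}\Big(1+\frac{\tau\sigma^2}{\delta}\Big)},\ \ ns+n^{2/3}\Big(\frac{L\sigma^2}{\delta}\Big)^{1/3}\right\}\right).\tag{7}$$

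*Moreover, A.4 holds with $x^\dagger$ a minimizer of $f$, and $\varepsilon\le4\sigma+O(\lambda)$ as $\lambda\to0$ with the other parameters fixed.*

The proof is in Appendix C. It uses that A.2 is imposed only around $x^\star$, as it is in [1].

**Optimality.** Up to logarithms, (6) and (7) differ only in that (6) has $n^{2/3}(Ls/\gamma)^{1/3}$ where (7) has $ns$. They therefore match in two cases:

- for every $\delta\le\gamma\sigma^2/s$, which proves (3);
- for every $\delta$, provided $L/\gamma\le ns^2$.

**Below the statistical threshold.** Fix $\tau,\sigma>0$ and let $\delta\to0$. Then (7) grows like $\delta^{-1/3}$, while $\log d=O(\log\frac1\delta)$. Consequently, no algorithm can extend a dimension-free linear rate to all accuracies under A.1–A.4 alone.

## 6 Conclusion

Low-dimensional structure helps in two ways. It supplies curvature, as in Rest-Katyusha, and it confines the solution to a set of small Gaussian width. Using both improves the square-root rate. For the $\ell_1$ penalty it determines the oracle complexity, up to logarithms, at and below the statistical level.

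Our bounds leave a gap when both $\delta>\gamma\sigma^2/s$ and $L/\gamma>ns^2$. Matching lower bounds for other regularizers and a cheap substitute for the Steiner rule also remain open.

---

# Supplementary Material

## A Proof of Theorem 3.4 and Corollary 3.5

### Consequences of decomposability

For all $x,e\in\mathbb R^d$ and $a\in\mathcal M$, A.1 and the triangle inequality give

$$\begin{aligned}g(x+e)&\ge g(a)+g(e_{\bar{\mathcal M}^\perp})-g(x-a)-g(e_{\bar{\mathcal M}})\\&\ge g(x)+g(e)-2g(x-a)-2\Phi\|e\|.\end{aligned}\tag{8}$$

*Proof of Proposition 3.2.* Put $e=x^\star-x^\dagger$ and $\beta=g(x^\dagger_{\mathcal M^\perp})$. Optimality of $x^\star$, convexity of $f$ and A.4 imply

$$g(x^\star)-g(x^\dagger)\le-\frac{\langle\nabla f(x^\dagger),e\rangle}{\lambda}\le\frac c{1+c}\,g(e).$$

Combining this with (8) for $x=x^\dagger$ and $a=x^\dagger_{\mathcal M}$ gives $g(e)\le(1+c)(2\Phi\|e\|+2\beta)$. Hence $\sigma\le g(e)+\beta\le(1+c)\varepsilon$. ∎

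*Proof of Lemma 3.3.* Put $e=x-x^\star$, $R=\sqrt{q\Delta}$ and $P=2\Phi\|e\|+3R$. Then $\nu R=\Delta$, $\sigma\le R$ and $\nu\Phi^2/\gamma\le R$. The hypothesis and (8) at $x^\star$ give

$$F(x)-F^\star+\nu g(e)\le\Delta+2\nu\sigma+2\nu\Phi\|e\|\le\nu P.\tag{9}$$

In particular, $g(e)\le P$. Since $-\nabla f(x^\star)\in\lambda\partial g(x^\star)$, the left side of A.2 is at most $F(x)-F^\star$. Therefore

$$\tfrac\gamma2\|e\|^2\le\nu P+\tau P^2.\tag{10}$$

Multiplying by $8\Phi^2/\gamma$ yields $(P-3R)^2\le8RP+P^2/8$. Thus $\frac78P^2\le14RP$, so $P\le16R$. Substituting this into (9) and (10) proves the three claims. ∎

### Two known tools

**Lemma A.1** ([3, Theorem 2.1], with strong convexity constant $L/n$). *Assume A.3, and let $\psi$ be $(L/n)$-strongly convex. There is an absolute constant $C_K\ge1$ such that the output $p$ of $J$ epochs of Katyusha on $\Psi=f+\psi$, started at $x^0$, satisfies*

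$$\mathbb E\Psi(p)-\min\Psi\le C_K\,1.5^{-J}\big(\Psi(x^0)-\min\Psi\big).$$

*Each epoch uses $O(n)$ calls.*

For a nonempty compact convex set $K$, the maximizer of $\langle\xi,\cdot\rangle$ over $K$ is almost surely unique. Its expectation is the *Steiner point* $\mathrm{st}(K)$. The next bound goes back to [16]. We give the Gaussian proof of [13, Lemma 3.1], written for a general norm.

**Lemma A.2.** *If $K_0\supseteq\dots\supseteq K_S$ are nonempty compact convex subsets of a $g$-ball of radius $r$, then*

$$\sum_{k=1}^S\|\mathrm{st}(K_{k-1})-\mathrm{st}(K_k)\|\le4r\omega\sqrt{\log(2S)}.$$

*Proof.* Let $h_k$ be the support function of $K_k$. Gaussian integration by parts gives $\mathrm{st}(K_k)=\mathbb E\nabla h_k(\xi)=\mathbb E[\xi h_k(\xi)]$. For suitable unit vectors $w_k$, the sum therefore equals

$$\mathbb E\sum_k\langle w_k,\xi\rangle\big(h_{k-1}(\xi)-h_k(\xi)\big).$$

The differences $h_{k-1}-h_k$ are nonnegative, and their sum is at most $2rg^*(\xi)$. By Cauchy–Schwarz, the expression is at most $2r\omega\,(\mathbb E\max_k\langle w_k,\xi\rangle^2)^{1/2}$. Finally, $\mathbb E\exp(\langle w_k,\xi\rangle^2/4)=\sqrt2$, so Jensen's inequality gives $\mathbb E\max_k\langle w_k,\xi\rangle^2\le4\log(2S)$. ∎

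### One run of Level-Katyusha

**Lemma A.3.** *Let $S\ge400$, $0<\eta\le1/3$ and $G(x^0)-\min G\le50\Delta$. Fix either rule and a point $u\in K_0$. With probability at least $1-3S\eta$, Algorithm 1 returns $\bar p$ with $G(\bar p)\le G(u)+\Delta$.*

*Proof.* **Step 1: accuracy of the subroutines.** All the points $z_k,\bar y,y,y'$ lie in $K_0$. Under either rule, $K_0$ has Euclidean diameter at most $D:=S\theta/8$. For the Steiner rule this uses $\|\cdot\|\le\omega g$. Since $\theta^2=S\Delta/(800H)$, we have $HD^2=S^3\Delta/51200$. Hence, for $y\in K_0$,

$$G_y(x^0)-\min G_y\le50\Delta+HD^2/2\le S^3\Delta.$$

By Lemma A.1 and Markov's inequality, each call of $\mathcal A$ satisfies

$$0\le v-\hat G(y)\le\zeta:=\Delta/S^5$$

except with conditional probability at most $\eta$. Strong convexity of $G_y$ then gives $H\|p-p_y\|\le\sqrt{2H\zeta}$. Let $l_y(z)=\hat G(y)+\langle\nabla\hat G(y),z-y\rangle$. For all $z\in K_0$,

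$$|v+H\langle y-p,z-y\rangle-l_y(z)|\le\zeta+D\sqrt{2H\zeta}\le\frac{2\Delta}S\le\chi:=\frac{\alpha\Delta}8.\tag{11}$$

Under the Steiner rule, conditionally on the past, $z_k$ is an average of $m\ge S^2\log(1/\eta)$ independent points of $K_k$ with mean $\mathrm{st}(K_k)$. Thus $\mathbb E\|z_k-\mathrm{st}(K_k)\|\le D/\sqrt m\le\theta/8$. Changing one sample changes this distance by at most $D/m$. McDiarmid's inequality gives

$$\|z_k-\mathrm{st}(K_k)\|\le\theta/4\tag{12}$$

except with probability at most $e^{-2m/S^2}\le\eta$. By symmetry, $z_0=\mathrm{st}(K_0)$.

With probability at least $1-3S\eta$, all these estimates hold. We work on this event.

**Step 2: short moves make progress.** The value $\bar v$ never increases, and it always bounds both $\hat G(\bar y)$ and $G(\bar p)$ from above. Suppose, for a contradiction, that $\bar v>G(u)+\Delta$ throughout the run.

Since $l_y(u)\le\hat G(u)\le G(u)$ and $\chi\le\Delta/4$, inequality (11) shows that $u$ survives every cut. All $S$ iterations are therefore executed.

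In iteration $k$, before the update, we have $l_y(\bar y)\le\bar v$ and $l_y(z_k)\le\bar v-\frac34\Delta+\chi$. Also $y'-y=\alpha(z_k-z_{k-1})$. Smoothness of $\hat G$ gives

$$\begin{aligned}v'&\le\chi+(1-\alpha)l_y(\bar y)+\alpha l_y(z_k)+\tfrac{H\alpha^2}2\|z_k-z_{k-1}\|^2\\&\le\bar v-\tfrac{\alpha\Delta}2+\tfrac{H\alpha^2}2\|z_k-z_{k-1}\|^2.\end{aligned}$$

Following the counting argument of [13], call the move *short* if $\|z_k-z_{k-1}\|\le\theta$, and *long* otherwise. A short move lowers $\bar v$ by at least $\alpha\Delta/4=100\Delta/S$.

**Step 3: at most half of the moves are long.** Under the projection rule, $u\in K_k$ implies

$$\|z_k-z_{k-1}\|^2\le\|z_{k-1}-u\|^2-\|z_k-u\|^2.$$

The squared moves thus sum to at most $S\theta^2/2$.

Under the Steiner rule, (12) shows that a long move displaces the Steiner point by more than $\theta/2$. Lemma A.2 bounds its total displacement by $S\theta/4$.

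In both cases at least $S/2$ moves are short. The final value then satisfies $\bar v\le G(x^0)-50\Delta\le\min G$, a contradiction. ∎

### The restart argument

*Proof of Theorem 3.4.* There are at most $4ST$ calls of $\mathcal A$, each using $O(n\log(S/\eta))$ oracle calls. The remaining function values cost $O(nT)$. This proves the count.

If $q\Delta_0<\sigma^2$, then $x^0$ already satisfies (5). Otherwise, let $t^*$ be the largest $t\le T$ with $q\Delta_t\ge\sigma^2$. Put $\nu_0=\sqrt{\Delta_0/q}$. We show by induction that, for $t\le t^*$, with probability at least $1-3St\eta$,

$$F_{\nu_t}(x^t)\le F_{\nu_t}(x^\star)+\Delta_t.\tag{13}$$

**Base case.** We have $F_{\nu_0}(0)-F_{\nu_0}(x^\star)\le F(0)-F^\star\le\Delta_0$.

**Induction step.** Assume (13) at $t-1$, and write $x=x^{t-1}$, $\Delta=\Delta_t$ and $G=F_{\nu_t}$. Lemma 3.3, applied with $\Delta_{t-1}=4\Delta$, gives

$$F(x)-F^\star\le64\Delta,\quad g^2(x-x^\star)\le1024q\Delta,\quad\|x-x^\star\|^2\le\frac{2048(1+\tau q)\Delta}\gamma.\tag{14}$$

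Since $G=\frac12(F+F_{\nu_{t-1}})$, it follows that $G(x)-G(x^\star)\le34\Delta$.

The coercive function $G$ has a minimizer $x'$. Lemma 3.3 at stage $t$ applies to $x'$ and gives $\nu_tg(x'-x^\star)\le16\Delta$. Hence

$$\min G\ge F^\star+\nu_tg(x')\ge G(x^\star)-16\Delta.$$

Consequently $G(x)-\min G\le50\Delta$.

The squared radii of $K_0$ under the projection and Steiner rules are, respectively,

$$\frac{S^2\Delta}{1600H}\qquad\text{and}\qquad\frac{S^3\Delta}{204800\,H\omega^2\log(2S)}.$$

By (14), the first condition in (4) puts $x^\star$ in the first ball, and the second condition puts it in the second ball. Lemma A.3 with $u=x^\star$ and the appropriate rule now proves (13) at $t$.

**Conclusion.** With probability at least $1-\rho$, (13) holds at $t^*$. Lemma 3.3 then gives $F(\hat x)-F^\star\le16\Delta_{t^*}$. Either $t^*=T$ or $\Delta_{t^*}<4\sigma^2/q$, so (5) follows. ∎

*Proof of Corollary 3.5.* Both terms in (5) are at most $\delta$. By A.2, $1+\tau q\le2+64\tau\sigma^2/\delta$. Minimality of $S=S(q)$ gives

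$$S=O\Big(1+\min\big\{\sqrt{H(1+\tau q)/\gamma},\ (H\omega^2q\log S)^{1/3}\big\}\Big).$$

Substitute this bound and $H=L/n$ into the count of Theorem 3.4. ∎

## B Proof of Theorem 4.1

Let $j$ be the least positive integer with $q_j\ge q$, so that $j=O(\log(3+H\omega^2q))$. If $j>1$, then $q_j\le2q$, and (4) gives $S(q_j)\le2S(q)$. If $j=1$, then $H\omega^2q_j=2$, and $S(q_j)$ is bounded by an absolute constant. In both cases $S(q_j)=O(S(q))$.

Let $b$ be the first round with $2^b\ge j^2S(q_j)$. Then $2^b=O(\bar S)$. By Theorem 3.4, the run with index $j$ in this round returns a $\delta$-solution with probability at least $1-\rho$. The retained value of $F$ never increases afterwards.

The periods of all runs through round $b$ sum to at most $2^{b+1}\sum_{i\ge1}i^{-2}=O(\bar S)$. The count of calls in Theorem 3.4 holds whether or not (4) is satisfied. Summing it over these runs proves the claim. ∎

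## C Proof of Theorem 5.1

The construction uses a chain with insensitive zones, as in [7], whose links are divided among the components, as in [20]. We assign the links at random and place the chain on hidden coordinate blocks. We also add a cone with apex $x^\star$, which supplies RSC without revealing the chain.

### Parameters

Put

$$Q=\frac{\sigma^2}\delta,\qquad N=\min\Big\{\sqrt{H(1+\tau Q)/\gamma},\ s+(HQ)^{1/3}\Big\},\qquad k=\lfloor10^{-4}N\rfloor.$$

We must prove a lower bound of order $n(1+N)$.

**The case $k=0$.** Here a bound of order $n$ suffices. Take $d=s$, a uniform index $\iota$, and an independent uniform sign. Set

$$f_i(x)=\tfrac\gamma2\|x\|^2\mp n\big(\lambda+2\sqrt{\gamma\delta}\big)x_1\,\mathbf 1[i=\iota].$$

Assumptions A.1–A.3 hold with $\mathcal M=\mathbb R^d$. The minimizer is $\pm2\sqrt{\delta/\gamma}\,e_1$, and $F(0)-F^\star=2\delta$. By strong convexity, no point is a $\delta$-solution for both signs.

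An algorithm making at most $n/10$ calls queries $\iota$ with probability at most $1/10$. Otherwise it learns nothing about the sign, so it succeeds with probability at most $3/5$. The minimizer $x^\dagger$ of $f$ satisfies A.4 and gives $\varepsilon=2\sqrt s\,\lambda/\gamma$.

**The case $k\ge1$.** We choose a block size $b$ such that

$$1050\gamma k^2\le H\quad\text{or}\quad100\gamma\le\tau kb,\tag{15}$$

$$2kb\le s\quad\text{or}\quad151200\,bk^3\le HQ.\tag{16}$$

If $\tau Q\le1$, take $b=1$. Then $k^2\le2\cdot10^{-8}H/\gamma$ gives (15), and $k\le2\cdot10^{-4}\max\{s,(HQ)^{1/3}\}$ gives (16).

If $\tau Q>1$, take $b=\lceil100\gamma/(\tau k)\rceil$, which gives (15). In this case $N^2\le2H\tau Q/\gamma\le HQ/s$. Considering whether or not $s\ge(HQ)^{1/3}$ shows that $N\le2(HQ)^{1/3}$. Hence

$$bk^3\le k^3+100\gamma k^2/\tau\le(8\cdot10^{-12}+2\cdot10^{-6})HQ,$$

which gives (16). In both cases $b\le1+100\gamma Q$.

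### The instances

Let $J=s+2k+2000nk^5$ and $d=bJ$. Split the coordinates into $J$ blocks of size $b$. A *block vector* is the indicator of a block divided by $\sqrt b$.

Draw $u_1,\dots,u_{2k}$ uniformly without replacement from the block vectors. Independently, draw independent indices $\iota_1,\dots,\iota_{2k}$, with $\iota_j$ uniform among the indices in $\{1,\dots,n\}$ of the same parity as $j$. Each parity class has at least $n/3$ elements.

Put $h=\sqrt{4200\delta/(Hk)}$. Let $t_0(x)\equiv(3k+1)h$, and let $t_j(x)=\langle u_j,x\rangle$ for $j\ge1$. Define

$$x^\star=h\sum_{j=1}^{2k}(3k+1-j)u_j,\qquad w=\frac1{\sqrt k}\sum_{j=k+1}^{2k}u_j,$$

and the closed convex sets

$$\begin{aligned}B&=\{x:\|x\|\le5hk^{3/2}\},\\\Gamma&=\{x:\|x-x^\star\|\le10\langle w,x^\star-x\rangle\},\\\Lambda_j&=\{x:t_{j-1}(x)-t_j(x)\le h\},\qquad1\le j\le2k.\end{aligned}$$

All of them contain $x^\star$. Finally, set

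$$C_i=B\cap\Gamma\cap\bigcap_{j:\,\iota_j=i}\Lambda_j,\qquad f_i(x)=\frac L2\mathrm{dist}^2(x,C_i)-\lambda\langle\mathbf 1,x\rangle.$$

Each $f_i$ is convex and $L$-smooth. The answer to a query $(i,x)$ is determined by the projection of $x$ onto $C_i$.

Let $\phi(x)=\frac H2\sum_i\mathrm{dist}^2(x,C_i)$. Since $x^\star$ has nonnegative entries,

$$F(x)=\phi(x)+\lambda(\|x\|_1-\langle\mathbf 1,x\rangle)\ge\phi(x)\ge0=F(x^\star).$$

Thus $x^\star$ minimizes $F$, and the left side of A.2 equals $\phi(x)$.

### Verification of the assumptions

**Restricted strong convexity.** Fix $x$, and put $e=x-x^\star$ and $\beta=\max\{0,-\langle w,e\rangle\}$. The function $z\mapsto\|z-x^\star\|-10\langle w,x^\star-z\rangle$ is $11$-Lipschitz and nonpositive on $\Gamma$. Hence $\|e\|\le10\beta+11\,\mathrm{dist}(x,\Gamma)$. Every $C_i$ lies in $\Gamma$, so $\mathrm{dist}^2(x,\Gamma)\le2\phi(x)/L$. Therefore

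$$\|e\|^2\le200\beta^2+484\,\phi(x)/L.\tag{17}$$

We bound $\beta$ in two ways.

First, let $r_j=\max\{0,t_{j-1}(x)-t_j(x)-h\}$, and put $u_0=0$. If $p$ is the projection of $x$ onto $C_i$ and $\iota_j=i$, then $r_j\le|\langle u_{j-1}-u_j,x-p\rangle|$. For indices $j$ of equal parity, the vectors $u_{j-1}-u_j$ are orthogonal and have squared norm at most $2$. Bessel's inequality, summed over $i$, gives $\sum_jr_j^2\le4\phi(x)/H$.

By telescoping, $t_j(x^\star)-t_j(x)\le\sum_lr_l$ for every $j$. Thus $\beta\le\sqrt k\sum_lr_l$, and Cauchy–Schwarz gives $\beta^2\le8k^2\phi(x)/H$. Together with (17) and $L\ge H$, this yields

$$\phi(x)\ge\frac H{2100k^2}\|e\|^2.\tag{18}$$

Second, $\beta\le\|w\|_\infty\|e\|_1=\|e\|_1/\sqrt{kb}$. Together with (17) and $L\ge242\gamma$, this yields

$$\phi(x)\ge\frac\gamma2\|e\|^2-\frac{100\gamma}{kb}\|e\|_1^2.\tag{19}$$

By (15), one of (18) and (19) implies A.2.

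**The tail.** The vector $x^\star$ has $2kb$ nonzero entries, and

$$\|x^\star\|_1^2\le36h^2bk^4=151200\,bk^3\delta/H.$$

By (16), either $x^\star$ is $s$-sparse or $\|x^\star\|_1\le\sigma$. This proves item 1.

**Size.** We have $F(0)-F^\star\le\frac L2\|x^\star\|^2=O(nk^2\delta)$. Item 2 follows from this and the bounds on $b$ and $k$.

**Assumption A.4.** By (18), $f$ is coercive. Any minimizer $x^\dagger$ has $\nabla f(x^\dagger)=0$, so A.4 holds. From $f(x^\dagger)\le f(x^\star)$ we get $\phi(x^\dagger)\le\lambda\sqrt d\,\|x^\dagger-x^\star\|$. Then (18) gives $\|x^\dagger-x^\star\|\le2100k^2\lambda\sqrt d/H$. Hence $\varepsilon\le4\sigma+O(\lambda)$.

### The information argument

Consider an algorithm that makes at most $nk/120$ calls. We fix its internal randomness and take probabilities over the instance.

**A simulated run.** Start a counter at $j=0$, and handle each query $(i,x)$ as follows.

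1. If $i=\iota_{j+1}$, increase $j$ by one. Abort if $j=k$.
2. Compute the projection $p$ of $x$ onto $C_i^j:=B\cap\bigcap_{l\le j:\,\iota_l=i}\Lambda_l$.
3. Answer as if $p$ were the projection onto $C_i$.

When the algorithm outputs $\hat x$, let a final point $p$ be its projection onto $B$. Call any of these points $p$ *good* if $|t_l(p)|\le h/2$ for all $l>j$, where $j<k$ is the current counter.

**Good points give true answers.** A good point satisfies

$$\langle w,x^\star-p\rangle\ge hk^{3/2}.\tag{20}$$

Since $p,x^\star\in B$, we also have $\|p-x^\star\|\le10hk^{3/2}$, so $p\in\Gamma$. A good point also lies in $\Lambda_l$ for every $l\ge j+2$.

After step 1 we have $i\ne\iota_{j+1}$, because consecutive indices $\iota_l$ have different parities. Thus a good point computed in step 2 belongs to $C_i$. As $C_i\subseteq C_i^j$, it is the true projection. If there is no abort and all points are good, the simulated and true runs coincide.

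**All points are good with probability at least $9/10$.** Fix a call, or the output, and a value $j$. The event that the counter equals $j$ there, and the point $p$ on that event, are determined by the indices $\iota_l$ and by $u_1,\dots,u_j$. Given these variables, each $u_l$ with $l>j$ is uniform among the $J-j$ unused block vectors.

Since $p\in B$, at most $100k^3$ block vectors have inner product with $p$ exceeding $h/2$ in absolute value. Each point therefore fails to be good with probability at most $200k^4/(J-2k)$. There are at most $nk/120+1\le nk$ points, and a union bound proves the claim.

**The run aborts with probability at most $1/10$.** Condition on all the vectors $u_l$ and on $\iota_1,\dots,\iota_j$. This determines whether the counter reaches $j$. It also determines the sequence of queries made for as long as the counter stays at $j$.

The index $\iota_{j+1}$ is still uniform on at least $n/3$ values. Hence the counter reaches $j$ and leaves it within $n/60$ further calls with probability at most $1/20$.

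By Markov's inequality, with probability at least $9/10$ this happens for fewer than $k/2$ of the values $j=0,\dots,k-1$. On that event, reaching $k$ would take more than $nk/120$ calls.

**Conclusion.** With probability at least $4/5$, the two runs coincide and the final point is good. Projection onto $B$ does not increase the distance to $x^\star$, so (20) gives $\|\hat x-x^\star\|\ge hk^{3/2}$. By (18),

$$F(\hat x)-F^\star\ge\frac{Hh^2k}{2100}=2\delta.$$

Averaging over the algorithm's randomness shows that, on some fixed instance, it succeeds with probability at most $1/5$. More than $nk/120$ calls are therefore necessary. Since $k\ge\max\{1,N/20000\}$, this proves (7). ∎
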